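\documentclass[10pt,a4paper]{article}

\usepackage{amssymb,amsmath}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\begin{document}

\title{The Wideband Slope of the Gaussian Single Source Multiple Relay Single Destination Mesh Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we find the second-order term of the capacity of a Gaussian mesh network with a weak source and powerful relays. The network has one source, one destination, any fixed number of full-duplex relays, and fixed positive gains. Let $s$ be the total power gain from the source to the relays, and let $S$ be the total with the destination included. As the source power $P_1$ tends to zero and the smallest relay power $P$ tends to infinity, at any relative speed, the capacity in nats is
\[
\frac{S}{2}P_1-\frac{1+o(1)}{4}\left[s^2+(S^2-s^2)\max\left\{1,\frac{\log(1/P_1)}{\log P}\right\}\right]P_1^2 .
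\]
We first prove an upper bound for all codes, using a dimension-free inequality for posterior covariances. We then meet the bound with a strategy in which the source sends bursts and the relays jointly decode the burst positions. Counting only the energy of the source, the mesh has the wideband slope of an ideal receive antenna array if and only if $P\geq P_1^{-1+o(1)}$. At large fixed relay powers, the slope is zero. We also find the exact second-order low-power term for a single relay with a noiseless link of fixed rate to the destination.
\end{abstract}

\section{Introduction}
In a mesh network, battery powered clients are helped by routers that draw power from the mains. One reason to install the routers is to let a client spend less energy on each bit. A client operating near its minimum energy per bit sends at low power per channel use, and the bandwidth it needs is set by the second-order term of the capacity. This term is measured by the wideband slope \cite{verdu02}.

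Ong and Motani \cite{ongmotani06} modeled the single source multiple relay single destination (SSMRSD) mesh network as a Gaussian multiple relay channel whose relays are much stronger than the source. Using compress-forward \cite{covergamal79}\cite{kramer05}, they showed that the capacity tends to that of a receive antenna array, $\frac12\log(1+SP_1)$, when the relay powers grow and the source power $P_1$ is fixed. They also pointed to energy conservation as a use of the relays. We ask how much of the array's wideband slope a mesh retains when the source does conserve energy, that is, when $P_1\to0$.

Earlier work bears on this question in two ways.
\begin{itemize}
\item At low power, compress-forward is improved by sending in bursts on a fixed schedule \cite{emz06}\cite{zhang10}. In parallel relay networks, Parvaresh and Etkin \cite{parvaresh12} let the burst pattern itself be a codeword, which the relays decode before amplifying the bursts. These papers study first-order quantities, such as the minimum total energy per bit.
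\item For one relay, the cut-set bound has been tightened by Wu, Barnes and \"Ozg\"ur \cite{wbo19} and by El Gamal, Gohari and Nair \cite{egn22}. When the relay has a noiseless link of fixed rate to the destination, the bound of \cite[Proposition 2]{egn22}, which recovers that of \cite{wbo19}, equals $\frac S2P_1-O(P_1^2)$. It leaves open whether the slope is positive.
\end{itemize}
We determine the second-order term for any fixed number of relays and any fixed positive gains, as $P_1\to0$ and the relay powers grow. For the single relay with a noiseless link, we show that the deficit from $\frac S2P_1$ has order $P_1^2\log(1/P_1)$, and we find its constant. The constant is strictly smaller than that of Gaussian compress-forward on a fixed on-off schedule.

The argument has two parts. To keep the loss at second order, the relays must forward about $\frac12\log(1/P_1)$ nats for each dimension that the signal occupies. They can forward only about $\frac12\log P$ nats per channel use. We show that the signal must therefore be essentially confined to a subspace that the relays can identify without the destination, and we compute the least cost of this confinement. We then attain that cost by combining the coded bursts of \cite{parvaresh12} with the computation of sums over the air \cite{korner79}\cite{nazer07}.

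Section~\ref{sec:model} gives the model. Section~\ref{sec:tools} proves two theorems on Gaussian observations, which Section~\ref{sec:upper} turns into an upper bound. Section~\ref{sec:ach} derives achievable rates. Section~\ref{sec:cap} combines the bounds, and Section~\ref{sec:conc} closes the paper.

\section{Channel Model}\label{sec:model}
There are $T\geq3$ nodes. Node 1 is the source and only transmits. Node $T$ is the destination and only receives. The $K=T-2$ relays form the set $\mathcal R=\{2,\dotsc,T-1\}$. After scaling each receiver to unit noise, node $j$ receives
\begin{equation}
Y_j=\sum_{\substack{i=1,\dotsc,T-1\\ i\neq j}}g_{ij}X_i+Z_j,\qquad j=2,\dotsc,T.
\end{equation}
The noises are $\mathcal N(0,1)$ and independent across nodes and time. The gains $g_{ij}$ are positive, fixed, and known to all nodes. This includes the path loss model of \cite{ongmotani06}.

The source maps a uniform message to a codeword of length $n$. The relays are full duplex, and each relay input is a function of that relay's strictly earlier outputs. The inputs satisfy $\frac1n\sum_tE[X_{i,t}^2]\leq P_i$. The capacity $C$ is the supremum of the rates achievable with vanishing average error probability. Logarithms are natural.

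We write $g_j=g_{1j}$, and we call $\bar Y_j=g_jX_1+Z_j$ the \emph{clean signal} of node $j$. Define
\begin{equation}
s=\sum_{j\in\mathcal R}g_j^2,\quad S=s+g_T^2,\quad P=\min_{i\in\mathcal R}P_i,\quad L=\log\frac1{P_1},\quad \alpha=\min\Big\{1,\frac{\log P}{L}\Big\}.
\end{equation}
The \emph{mesh limit} is the joint limit $P_1\to0$, $P\to\infty$, with no relation imposed between the two. Implied constants may depend on $T$ and the gains.

\section{A Short Description Forces a Small Signal Subspace}\label{sec:tools}
This section contains the two theorems behind the upper bound. Let $X\in\mathbb R^n$ take finitely many values, with $\mathcal E=E\|X\|^2$. Let $B$ be an independent standard Brownian motion in $\mathbb R^n$. Then $V_v=vX+B_v$ is a Gaussian observation of $X$ at \emph{level} $v$. Levels add when conditionally independent observations are combined. Put
\begin{equation}
\hat X_v=E[X|V_v],\qquad \Sigma_v=\Cov(X|V_v),\qquad q(v)=E\|\hat X_v\|^2 .
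\end{equation}
We use the standard identities \cite{gsv05}\cite{payaro09}
\begin{equation}\label{eq:immse}
E\tr\Sigma_v=\mathcal E-q(v),\qquad I(X;V_v)=\frac12\int_0^v(\mathcal E-q(w))\,dw,\qquad q'(v)=E\tr\Sigma_v^2,
\end{equation}
and the fact that $\Sigma_v$ is the Jacobian of $\hat X_v$ as a function of $V_v$. The law of total covariance gives
\begin{equation}\label{eq:total}
E[\Sigma_w|V_v]\preceq\Sigma_v,\qquad w\geq v.
\end{equation}
Applying the Cauchy--Schwarz inequality to $E\langle\hat X_v,V_v\rangle=v\mathcal E$ gives
\begin{equation}\label{eq:linear}
q(v)\geq\frac{v\mathcal E^2}{n+v\mathcal E}.
\end{equation}

The first theorem says that a short and nearly sufficient description of $V_b$ exists only if $\Sigma_b$ has few significant eigenvalues.

\begin{thm}\label{thm:logdet}
Let $b>0$, and let $X\to V_b\to M$ be a Markov chain. For every integer $k\geq1$,
\begin{equation}
\tfrac12E\log\det(I+kb\Sigma_b)\leq I(M;V_b|X)+kI(X;V_b|M).
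\end{equation}
\end{thm}

\emph{Proof:} We use the inverse logarithmic Sobolev inequality \cite[Theorem 1]{aksw12} in the following form. If $W\in\mathbb R^n$ has density $e^{-\psi}$, where $\psi$ is smooth and its Hessian lies between two positive multiples of $I$, then
\begin{equation}\label{eq:aksw}
h(W)\leq\tfrac n2\log(2\pi e)-\tfrac12E\log\det\nabla^2\psi(W).
\end{equation}

The posterior law of $X$ given $V_b=y$ is $p(x)\exp(\langle y,x\rangle-b\|x\|^2/2-\Phi(y))$, where $\nabla^2\Phi(V_b)=\Sigma_b$. Given $(X,V_b,M)$, draw $k$ independent samples from this posterior and call the collection $X'$. (Such replicas are a familiar device in Bayesian inference.) Given $(X,X')$, the density of $V_b$ is $e^{-\psi}$ with
\[
\psi(y)=\frac{\|y\|^2}{2b}+k\Phi(y)+\text{an affine function of }y.
\]
Since $h(V_b|X)=\frac n2\log(2\pi eb)$, inequality \eqref{eq:aksw} yields
\[
\tfrac12E\log\det(I+kb\Sigma_b)\leq I(X';V_b|X)\leq I(M;V_b|X)+I(X';V_b|X,M).
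\]
Each replica has the same joint law with $(V_b,M)$ as $X$ has. The last term is therefore at most $kH(X|M)-kH(X|V_b)=kI(X;V_b|M)$. \hfill$\square$

\medskip
We count the significant eigenvalues of $\Sigma_u$ by
\begin{equation}\label{eq:count}
N_u(\eta)=E\sum_{i=1}^n\min\Big\{\frac{\lambda_i(\Sigma_u)}{\eta},1\Big\}
=E\min_{\Pi}\Big\{\tr\Pi+\frac1\eta\tr[(I-\Pi)\Sigma_u]\Big\},
\end{equation}
where $\Pi$ ranges over orthogonal projections. The next theorem says that, at levels above $u$, this count can take the place of the dimension $n$ in \eqref{eq:linear}, up to error terms.

\begin{thm}\label{thm:subspace}
Let $0<u<v$ and $\epsilon>0$. There is a constant $\Gamma=\Gamma(u,v,\epsilon)$ such that, for all $n$, all $X$ as above and all $\eta>0$, the number $N=N_u(\eta)$ satisfies
\begin{equation}
\mathcal E-q(v)\leq(1+\epsilon)\sqrt{Nq(v)/v}+\Gamma\eta N .
\end{equation}
\end{thm}

\emph{Proof:} The difficulty is that the eigenspaces of $\Sigma_u$ depend on the noise. We find a slightly higher level at which the significant eigenspace hardly depends on it. We write $\|\cdot\|_1$ and $\|\cdot\|_2$ for the trace and Frobenius norms.

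Fix $w_0\in(u,v)$ and a large integer $\ell$. Let $\theta=\pi/(4\ell)$ and $v_j=u(\cos\theta)^{-2j}$, and let $m$ be the largest integer with $v_m\leq w_0$. Then $m$ has order $\ell^2$, so $\ell/m\to0$ as $\ell\to\infty$. For $0\leq j\leq m$, put $\eta_j=m^{2j}\eta$, and let $\Pi_j$ project onto the eigenspaces of $\Sigma_{v_j}$ with eigenvalues above $\eta_j$. By \eqref{eq:total} and \eqref{eq:count}, $N_{v_j}(\eta_j)\leq N$. Using \eqref{eq:total} again,
\begin{equation}\label{eq:leak}
r_j:=E\tr\Pi_j\leq N,\qquad E\tr[(I-\Pi_j)\Sigma_w]\leq\eta_jN\quad\text{for }w\geq v_j.
\end{equation}

First, we find two consecutive projections that are close. Since $\eta_{j+1}\Pi_{j+1}\preceq\Sigma_{v_{j+1}}$, \eqref{eq:leak} gives
\begin{equation}\label{eq:nested}
E\tr[(I-\Pi_j)\Pi_{j+1}]\leq N/m^2.
\end{equation}
For any two orthogonal projections $\Pi,\Pi'$, let $d=\tr[(I-\Pi)\Pi']$ and write
\[
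\Pi-\Pi'=\Pi(I-\Pi')\Pi-(I-\Pi)\Pi'-\Pi\Pi'(I-\Pi).
\]
The first term is positive semidefinite with trace $\tr\Pi-\tr\Pi'+d$. Each of the other two has trace norm at most $\|(I-\Pi)\Pi'\|_2\|\Pi'\|_2=\sqrt{d\tr\Pi'}$. As $d\leq\tr\Pi'$, we get
\[
\|\Pi-\Pi'\|_1\leq\tr\Pi-\tr\Pi'+3\sqrt{d\tr\Pi'}.
\]
With \eqref{eq:nested} and Cauchy--Schwarz, this gives $E\|\Pi_j-\Pi_{j+1}\|_1\leq r_j-r_{j+1}+3N/m$. The differences $r_j-r_{j+1}$ sum to at most $N$. Hence we can fix $j<m$ with
\begin{equation}\label{eq:close}
E\|\Pi_j-\Pi_{j+1}\|_1\leq4N/m.
\end{equation}

Next, we rotate the noise in small steps, as in Kindler and O'Donnell \cite{kindler12}. Write $\Pi_j=f(X,\xi)$ and $\Pi_{j+1}=f_+(X,\xi_+)$, where $\xi=B_{v_j}/\sqrt{v_j}$ and $\xi_+=B_{v_{j+1}}/\sqrt{v_{j+1}}$. These are standard Gaussian vectors with correlation $\cos\theta$. Let $\tilde\xi$ be a standard Gaussian vector independent of $(X,B)$, and let $\xi_\phi=\xi\cos\phi+\tilde\xi\sin\phi$. By \eqref{eq:close}, both $f(X,\xi_\phi)$ and $f(X,\xi_{\phi+2\theta})$ are within expected trace distance $4N/m$ of $f_+(X,\xi_{\phi+\theta})$. After $\ell$ steps of size $2\theta$, we reach $\xi_{\pi/2}=\tilde\xi$. So the projection $\tilde\Pi=f(X,\tilde\xi)$ satisfies
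\begin{equation}\label{eq:stable}
E\|\Pi_j-\tilde\Pi\|_2^2\leq E\|\Pi_j-\tilde\Pi\|_1\leq8\ell N/m.
\end{equation}
The first inequality holds because a difference of projections has operator norm at most one.

Finally, choose $w\in[w_0,v]$ with $E\tr\Sigma_w^2=q'(w)\leq q(v)/(v-w_0)$. The function $q$ is nondecreasing, so \eqref{eq:leak}, \eqref{eq:stable} and Cauchy--Schwarz give
\[
E\tr[\tilde\Pi\Sigma_w]\geq\mathcal E-q(v)-\eta_mN-\sqrt{\frac{8\ell}{m}\cdot\frac{Nq(v)}{v-w_0}}.
\]
On the other hand, $B_w$ is independent of $(X,\tilde\Pi)$, and $E\tr\tilde\Pi=r_j\leq N$. Gaussian integration by parts gives
\[
E\tr[\tilde\Pi\Sigma_w]=\frac1wE\langle\hat X_w,\tilde\Pi B_w\rangle\leq\frac1w\sqrt{q(w)\,wN}\leq\sqrt{Nq(v)/w_0}.
\]
Take $w_0$ close to $v$ and then $\ell$ large, depending only on $u,v,\epsilon$. The theorem follows with $\Gamma=m^{2m}$. \hfill$\square$

\section{An Upper Bound on the Capacity at Low Source Power}\label{sec:upper}
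\subsection{In a Channel with One Compressed Observation}
Fix $0<b\leq u<S$. Let $X\in\mathbb R^n$ take finitely many values, with $\mathcal E\leq nP_1$. Let $V$, $D$ and $D'$ be conditionally independent Gaussian observations of $X$ at levels $b$, $u-b$ and $S-u$. A description $M$ is formed from $(V,D)$ and independent randomness, subject to
\begin{equation}\label{eq:budget}
I(M;V|X,D)\leq nR_0.
\end{equation}
The receiver sees $(M,D,D')$.

\begin{thm}\label{thm:general}
Let $P_1\to0$, with $R_0$ bounded away from zero but otherwise arbitrary, and put $\alpha_0=\min\{1,2R_0/L\}$. Uniformly in $n$, $X$ and $M$,
\begin{equation}
\frac1nI(X;M,D,D')\leq\frac S2P_1-\frac{1-o(1)}4\Big[u^2+\frac{S^2-u^2}{\alpha_0}\Big]P_1^2.
\end{equation}
\end{thm}

\emph{Proof:} Consider any sequence of instances with $P_1\to0$, and let $\Delta=\frac S2P_1-\frac1nI(X;M,D,D')$. We may assume that $\Delta\leq S^2P_1^2/\alpha_0=O(P_1^2L)$, since the claim holds otherwise. By data processing and \eqref{eq:immse},
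\begin{equation}\label{eq:area}
n\Delta\geq\frac S2(nP_1-\mathcal E)+\frac12\int_0^Sq(v)\,dv.
\end{equation}
Therefore $\mathcal E=(1-o(1))nP_1$. Also, $q(v)\leq2n\Delta/(S-v)=o(nP_1)$ for each fixed $v<S$.

Given $X$, the observation $D'$ is independent of $(M,D)$. So $I(X;M,D,D')\leq I(X;M,D)+\frac12(S-u)nP_1$, and
\[
I(X;V|M,D)=I(X;V,D)-I(X;M,D)\leq\tfrac12unP_1-I(X;M,D)\leq n\Delta.
\]
We apply Theorem~\ref{thm:logdet} conditionally on $D$. The matrix $\Cov(X|V,D)$ has the law of $\Sigma_u$, and concavity gives $\log(1+kb\lambda)\geq\min\{\lambda/\eta,1\}\log(1+kb\eta)$ for $\lambda\geq0$. Hence
\[
N_u(\eta)\log(1+kb\eta)\leq2n(R_0+k\Delta).
\]
Choose $k=\lceil(P_1L)^{-2}\rceil$ and $\eta=P_1/L$. Then $k\Delta\to0$ and $\log(1+kb\eta)=(1+o(1))L$. Since also $N_u(\eta)\leq n$, we obtain
\[
N_u(\eta)\leq(1+o(1))\alpha_0n,\qquad \eta N_u(\eta)=o(nP_1).
\]
Theorem~\ref{thm:subspace}, with $\epsilon$ arbitrarily small, now gives
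\[
q(v)\geq(1-o(1))\,vnP_1^2/\alpha_0\quad\text{for each fixed }v\in(u,S).
\]
For $v\leq u$, \eqref{eq:linear} gives $q(v)\geq(1-o(1))vnP_1^2$. Substitute both bounds in \eqref{eq:area}, applying Fatou's lemma on each interval. \hfill$\square$

\subsection{In the SSMRSD Mesh Network}
We now put the mesh network in this form. Take any code, let $X$ be the source codeword, and let $i$ be a relay with $P_i=P$. Fix $\zeta\in(0,1)$. For each of the $K$ receivers $j\neq i$, realize the clean signal as
\[
\bar Y_j=\sqrt\zeta\,Y_j'+\sqrt{1-\zeta}\,Y_j'',\qquad
Y_j'=\sqrt\zeta\,g_jX+Z_j',\qquad Y_j''=\sqrt{1-\zeta}\,g_jX+Z_j'',
\]
with independent standard Gaussian noises. Define
\begin{align*}
V&=g_i\bar Y_i+\sqrt\zeta\sum_{j\neq i}g_jY_j', & D&=(Y_j'')_{j\in\mathcal R\setminus\{i\}},\\
M&=(g_{ij}X_i+\sqrt\zeta\,Y_j')_{j\neq i}, & D'&=Y_T''.
\end{align*}
The levels are as in Theorem~\ref{thm:general}, with $b=g_i^2+\zeta(S-g_i^2)$ and $u=s+\zeta g_T^2$.

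By induction on time, all relay inputs are functions of the relays' earlier clean signals. The collection $(\bar Y_i,(Y_j')_{j\neq i})$ is equivalent to $V$ together with orthogonal noise components, which are independent of $(X,V,D,D')$. So $M$ is formed from $(V,D)$ and independent randomness. Furthermore,
\[
Y_j=M_j+\sqrt{1-\zeta}\,Y_j''+\sum_{l\in\mathcal R\setminus\{i,j\}}g_{lj}X_l,\qquad j\neq i.
\]
Another induction on time shows that $(M,D,D')$ determines all these outputs, including $Y_T$.

It remains to verify \eqref{eq:budget}. Apart from a function of $X$, the $K$-vector $M$ at time $t$ is $(g_{ij}X_{i,t}+\sqrt\zeta Z'_{j,t})_{j\neq i}$. By strict causality, $X_{i,t}$ is independent of the noises at time $t$. The Gaussian entropy bound and concavity give
\[
h(M|X,D)\leq\frac n2\log\Big[(2\pi e\zeta)^K\Big(1+\frac P\zeta\sum_{j\neq i}g_{ij}^2\Big)\Big].
\]
For a lower bound on $h(M|V,X,D)$, use the chain rule in time, and condition the term at time $t$ on all earlier noises as well. This fixes $X_{i,t}$ and the past of $M$. The only information then available about $(Z'_{j,t})_{j\neq i}$ is the sum $g_iZ_{i,t}+\sqrt\zeta\sum_{j\neq i}g_jZ'_{j,t}$. The conditional covariance of $(Z'_{j,t})_{j\neq i}$ has determinant $1-\zeta(S-g_i^2)/b=g_i^2/b$. Hence
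\[
h(M|V,X,D)\geq\frac n2\log\big[(2\pi e\zeta)^Kg_i^2/b\big].
\]
Subtracting, \eqref{eq:budget} holds with $R_0=\frac12\log P+O(1)$, where the constant may depend on $\zeta$. Thus $\alpha_0=(1+o(1))\alpha$ in the mesh limit.

We apply Fano's inequality and Theorem~\ref{thm:general}, and then let $\zeta\to0$. Replacing $u$ by $s$ changes the bracket by a factor of at most $(S^2-s^2)/(S^2-u^2)$, which tends to one. Therefore, in the mesh limit,
\begin{equation}\label{eq:upper}
C\leq\frac S2P_1-\frac{1-o(1)}4\Big[s^2+\frac{S^2-s^2}{\alpha}\Big]P_1^2.
\end{equation}

\section{Achievable Rates}\label{sec:ach}
\subsection{In the Relay Links}\label{sec:sums}
We first send sums by linear hashing, in the manner of \cite{korner79}\cite{nazer07}. Let $r\in\{2,\dotsc,T\}$ be the intended receiver. Each node $j\in\mathcal R\cup\{r\}$ holds a vector $a_j\in\mathbb Z^m$, and node $r$ wants $a=\sum_ja_j$. Let $A$ be $\sqrt P$ times the smallest gain out of a relay, and let $\mathsf H$ be a real $n'\times m$ matrix.

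Over $n'$ channel uses, relay $j\neq r$ sends $(A/g_{jr})(\mathsf Ha_j\bmod1)$, whose entries are at most $\sqrt P$ in magnitude. Node $r$ forms
\[
Y_r/A+\mathsf Ha_r=\mathsf Ha+\bar Y_r/A\pmod 1.
\]
We claim that if $\sigma\geq1$ and
\begin{equation}\label{eq:hash}
m\log(11\sigma)<n'\log(A/12),
\end{equation}
then some $\mathsf H$ lets node $r$ recover $a$ whenever
\begin{equation}\label{eq:good}
\|a\|\leq\sigma\sqrt m\quad\text{and}\quad\|\bar Y_r\|^2\leq2n'.
\end{equation}

It suffices that $\mathsf Hd$ be farther than $2\sqrt{2n'}/A$ from $\mathbb Z^{n'}$ for every nonzero integer vector $d$ with $\|d\|\leq2\sigma\sqrt m$. A ball of radius $\rho\sqrt k$ in $\mathbb R^k$ has volume at most $(2\pi e\rho^2)^{k/2}$. Placing unit cubes at integer points shows that there are at most $(11\sigma)^m$ such $d$. If the entries of $\mathsf H$ are independent and uniform on $[0,1)$, then $\mathsf Hd\bmod1$ is uniform, so each $d$ fails with probability at most $(12/A)^{n'}$. The union bound proves the claim.

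The sums we need involve clean signals, which the nodes do not observe directly. Let $\mathcal J$ be either $\mathcal R$ or $\mathcal R\cup\{T\}$, and put $X_T=0$. Node $j\in\mathcal J$ subtracts the interference that it caused at the other nodes, forming
\[
\Theta_j=g_jY_j-\Big(\sum_{l\in\mathcal J\setminus\{j\}}g_lg_{jl}\Big)X_j.
\]
Whatever the relays have sent, $\sum_{j\in\mathcal J}\Theta_j=\sum_{j\in\mathcal J}g_j\bar Y_j$.

For a step size $\tau$, node $j$ rounds $\Theta_j/\tau+d_j$ to an integer vector $a_j$. The dithers $d_j$ are fresh, uniform on $[-\frac12,\frac12)^m$, and known to all nodes. A node that recovers $a$ obtains
\begin{equation}\label{eq:stat}
\tau\Big(a-\sum_{j\in\mathcal J}d_j\Big)=\sum_{j\in\mathcal J}g_j\bar Y_j+Q.
\end{equation}
By the usual property of subtractive dither, the entries of $Q$ are i.i.d., have mean zero, are bounded by $T\tau$, and are independent of the quantized signals and the codebooks. Each entry of $a$ is within $T$ of the corresponding entry of $\tau^{-1}\sum_{j\in\mathcal J}g_j\bar Y_j$.

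\subsection{In the SSMRSD Mesh Network}\label{sec:scheme}
The strategy decodes one layer of the message and compresses the other, as in \cite[Theorem 7]{covergamal79}. The decoded layer is a burst pattern, as in \cite{parvaresh12}. Fix $\delta\in(0,\frac18)$ and set
\[
\beta=(1-4\delta)\alpha,\qquad p=P_1/\beta.
\]
In the mesh limit, $p=O(P_1L)\to0$. We take $P_1$ small and $P$ large, and hold them fixed while the block length $n$ grows. We omit the rounding of lengths to integers.

The source sends in $J$ blocks and is silent in one final block. In each of the $J$ blocks, it sends two messages using fresh random codebooks. The first selects a pattern $U^n$ with i.i.d.\ Bernoulli$(\beta)$ entries. The second selects a codeword $G^n$ with i.i.d.\ $\mathcal N(0,1)$ entries. The input is $X_{1,t}=\sqrt p\,U_tG_t$.

During the following block, while continuing to listen, the relays carry out three stages using Section~\ref{sec:sums}.
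\begin{enumerate}
\item In $\delta n$ channel uses, they deliver \eqref{eq:stat} to node 2 for all $n$ samples, with $\mathcal J=\mathcal R$ and $\tau=\delta$. Node 2 decodes the first message.
\item Node 2 sends $U^n$ to each of the other $K$ receivers in turn, using $\delta n/K$ channel uses for each. The other nodes hold zero vectors. The destination learns the first message from the pattern.
\item In $(1-2\delta)n$ channel uses, the relays deliver \eqref{eq:stat} to the destination for the samples with $U_t=1$, with $\mathcal J=\mathcal R\cup\{T\}$ and $\tau=\delta\sqrt{P_1}$. The vectors are padded with zeros to length $m=(1+\delta)\beta n$. The destination decodes the second message.
\end{enumerate}

Take $\sigma=1$ in stage 2, and $\sigma=2\sqrt S/\tau+T$ in stages 1 and 3. Under the random code, the clean signals are i.i.d.\ in time within a block. For small $P_1$, the law of large numbers shows that the pattern has at most $(1+\delta)\beta n$ ones and that \eqref{eq:good} holds in all stages, with probability tending to one.

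In stages 1 and 2, $\sigma$ depends on neither $P_1$ nor $P$, so \eqref{eq:hash} holds for large $P$. In stage 3, condition \eqref{eq:hash} reads
\[
(1+\delta)(1-4\delta)\,\alpha\,\big(\tfrac12L+O(1)\big)<(1-2\delta)\big(\tfrac12\log P-O(1)\big),
\]
with constants that may depend on $\delta$. This holds in the mesh limit because $\alpha L\leq\log P$.

Now we evaluate the two rates. By \eqref{eq:stat}, node 2 sees a memoryless channel from $U$ to $F=sX_1+\sqrt sZ+Q$, with $Z\sim\mathcal N(0,1)$ and $|Q|\leq T\delta$. Let
\[
\varphi=F^2/s-1,\qquad f=\tfrac12sp\,(U-\beta)\varphi.
\]
The Donsker--Varadhan inequality gives $I(U;F)\geq Ef-\log E_0e^f$, where $E_0$ refers to the product of the marginal laws. Since $E[\varphi|U=1]-E[\varphi|U=0]=sp$, we have $Ef=\frac12s^2p^2\beta(1-\beta)$. Since $E_0f=0$,
\[
\log E_0e^f\leq\tfrac12E_0\big[f^2e^{|f|}\big]\leq\tfrac18s^2p^2\beta(1-\beta)\,E\big[\varphi^2e^{sp|\varphi|/2}\big].
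\]
As $p\to0$, the last expectation is $2+O(\delta)+o(1)$, by dominated convergence and $E(Z^2-1)^2=2$. So the first message can have any rate below
\begin{equation}\label{eq:rate1}
I(U;F)\geq\Big(\frac14-O(\delta)-o(1)\Big)s^2P_1^2\Big(\frac1\beta-1\Big).
\end{equation}

The destination knows $U$, and it sees $S\sqrt p\,G+\sqrt SZ+Q$ when $U=1$, now with $EQ^2\leq T^2\delta^2P_1$. Gaussian noise is the worst additive noise of a given variance for a Gaussian input. So the second message can have any rate below
\begin{equation}\label{eq:rate2}
\frac\beta2\log\Big(1+\frac{S^2p}{S+T^2\delta^2P_1}\Big)\geq\frac S2P_1-\frac{S^2P_1^2}{4\beta}-\frac12T^2\delta^2P_1^2,
\end{equation}
where we used $\log(1+x)\geq x-x^2/2$.

If its total energy would exceed $(J+1)nP_1$, the source sends zeros and we count an error. This event has vanishing probability. A union bound over blocks and stages shows that the overall error probability vanishes as $n\to\infty$, so some fixed choice of codebooks and dithers works. Letting $J\to\infty$ removes the cost of the final block.

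Adding \eqref{eq:rate1} and \eqref{eq:rate2}, we get
\[
C\geq\frac S2P_1-\frac14\Big[s^2+\frac{S^2-s^2+O(\delta)+o(1)}{\beta}\Big]P_1^2.
\]
Since $\delta$ is arbitrary and $S>s$, we have proved the following.

\begin{thm}\label{thm:ach}
In the mesh limit, the capacity of the network of Section~\ref{sec:model} satisfies
\begin{equation}
C\geq\frac S2P_1-\frac{1+o(1)}4\Big[s^2+\frac{S^2-s^2}{\alpha}\Big]P_1^2.
\end{equation}
\end{thm}

\section{The Wideband Slope of the Gaussian SSMRSD Mesh Network}\label{sec:cap}
The upper bound \eqref{eq:upper} and Theorem~\ref{thm:ach} agree, which gives the main result.

\begin{thm}\label{thm:main}
Consider a Gaussian SSMRSD mesh network with a fixed number $K\geq1$ of full-duplex relays and fixed positive gains. As $P_1\to0$ and $P=\min_{i\in\mathcal R}P_i\to\infty$, at any relative speed,
\begin{equation}\label{eq:main}
C=\frac S2P_1-\frac{1+o(1)}4\left[s^2+(S^2-s^2)\max\left\{1,\frac{\log(1/P_1)}{\log P}\right\}\right]P_1^2 .
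\end{equation}
\end{thm}

For a rate $c_1P_1-c_2P_1^2+o(P_1^2)$, the wideband slope with respect to the source energy is proportional to $c_1^2/c_2$ \cite{verdu02}. The ideal array has $c_1=S/2$ and $c_2=S^2/4$. So, in the mesh limit, the mesh has the slope of the array if and only if $\alpha\to1$. If $P=P_1^{-\gamma}$ with $0<\gamma\leq1$, the ratio of the two slopes is
\begin{equation}
\frac{\gamma S^2}{S^2-(1-\gamma)s^2}.
\end{equation}
For example, take nine relays, equal source gains at all ten receivers, and $\gamma=\frac12$. The mesh keeps about $84\%$ of the slope of the array. Bursts on a fixed schedule with the same duty cycle keep only $50\%$.

The theorem also applies to fixed relay powers. There is a $P^*>1$ such that the $o(1)$ term in \eqref{eq:main} is at most $\frac12$ in magnitude whenever $P\geq P^*$ and $P_1\leq1/P^*$. Lowering the relay powers cannot increase the capacity. This gives the next theorem.

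\begin{thm}
Fix the network of Theorem~\ref{thm:main} and any finite relay powers. There is a $c>0$ such that $C\leq\frac S2P_1-cP_1^2\log(1/P_1)$ for all small $P_1$. If $P\geq P^*$, then $\frac S2P_1-C$ has exact order $P_1^2\log(1/P_1)$. In that case the minimum source energy per bit is that of the array, and the wideband slope is zero.
\end{thm}

Lastly, consider the Gaussian primitive relay channel studied in \cite{wbo19}\cite{egn22}. Here $T=3$, both receivers observe their clean signals, and the relay reaches the destination through a separate noiseless link of fixed rate $R_0>0$. Theorem~\ref{thm:general} applies with $b=u=s$, no observation $D$, and $M$ the message on the link. For small $P_1$, it has $\alpha_0=2R_0/L$.

For achievability, use the codebooks of Section~\ref{sec:scheme} with $\beta=(1-4\delta)\alpha_0$. The relay decodes the first message by itself and forwards it at rate $o(1)$. It also forwards the dithered quantization of $g_2\bar Y_2$ on the active samples, with $\tau$ and $\sigma$ as in stage 3. This takes rate at most
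\[
(1+\delta)\beta\log(11\sigma)=(1+\delta)(1-4\delta)R_0+o(1),
\]
so both fit on the link. The destination adds $g_3\bar Y_3$, and \eqref{eq:rate1} and \eqref{eq:rate2} hold as before. We obtain the following.

\begin{thm}\label{thm:primitive}
For the Gaussian primitive relay channel with fixed gains $g_2,g_3>0$ and fixed link rate $R_0>0$, as $P_1\to0$,
\begin{equation}
C=\frac S2P_1-(1+o(1))\,\frac{S^2-s^2}{8R_0}\,P_1^2\log\frac1{P_1}.
\end{equation}
\end{thm}

This deficit exceeds the one given by \cite[Proposition 2]{egn22} by a factor of order $\log(1/P_1)$. It is also smaller than that of Gaussian compress-forward on a fixed on-off schedule. To see this, let that strategy have duty cycle $\beta$ and quantization noise variance $\nu$. The link rate forces $\nu\geq e^{-2R_0/\beta}$, and the achieved rate is at most
\[
\min\Big\{\frac S2P_1-\frac{s\nu P_1}{2(1+\nu)},\ \frac\beta2\log\Big(1+\frac{SP_1}\beta\Big)\Big\}.
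\]
For a deficit of $O(P_1^2L)$, the first term requires $\beta\leq(2+o(1))R_0/L$. The second term then gives a deficit of at least $(1-o(1))S^2P_1^2L/(8R_0)$, with $S^2$ in place of $S^2-s^2$.

\section{Conclusion}\label{sec:conc}
Powerful relays give a mesh client the minimum energy per bit of a receive antenna array. We have found the bandwidth cost of approaching that energy, for fixed positive gains and growing relay powers. The cost depends on $\log P/\log(1/P_1)$, so a large ratio $P/P_1$ does not by itself make the mesh behave like an array to second order. When the relays cannot forward every sample accurately, it is optimal to second order for the source to send bursts whose positions the relays decode together.

For same-band relays of large fixed power, we have found the order of the second-order term, but its constant only asymptotically in $P$. The exact constant at a given finite relay power remains open.

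\begin{thebibliography}{99}
\bibitem{verdu02} S.~Verd\'u, ``Spectral efficiency in the wideband regime,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~6, 2002.
\bibitem{ongmotani06} L.~Ong and M.~Motani, ``The capacity of the single source multiple relay single destination mesh network,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2006.
\bibitem{covergamal79} T.~M. Cover and A.~El Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, 1979.
\bibitem{kramer05} G.~Kramer, M.~Gastpar, and P.~Gupta, ``Cooperative strategies and capacity theorems for relay networks,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~9, 2005.
\bibitem{emz06} A.~El Gamal, M.~Mohseni, and S.~Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, 2006.
\bibitem{zhang10} L.~Zhang, J.~Jiang, and S.~Cui, ``Compress-and-forward performance in low-SNR relay channels,'' arXiv:1003.0735, 2010.
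\bibitem{parvaresh12} F.~Parvaresh and R.~Etkin, ``Using superposition codebooks and partial decode and forward in low SNR parallel relay networks,'' arXiv:1205.3225, 2012.
\bibitem{wbo19} X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.
\bibitem{egn22} A.~El Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, 2022; arXiv:2101.11139.
\bibitem{korner79} J.~K\"orner and K.~Marton, ``How to encode the modulo-two sum of binary sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~2, 1979.
\bibitem{nazer07} B.~Nazer and M.~Gastpar, ``Computation over multiple-access channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~10, 2007.
\bibitem{gsv05} D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, 2005.
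\bibitem{payaro09} M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009.
\bibitem{aksw12} S.~Artstein-Avidan, B.~Klartag, C.~Sch\"utt, and E.~Werner, ``Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality,'' \emph{J. Funct. Anal.}, vol.~262, 2012; arXiv:1110.5551.
\bibitem{kindler12} G.~Kindler and R.~O'Donnell, ``Gaussian noise sensitivity and Fourier tails,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2012.
\end{thebibliography}

\end{document}
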